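\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,times}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\TT}{{\cal T}}
\newcommand{\st}{{\rm st}}
\newcommand{\on}{{\rm on}}
\newcommand{\orc}{{\rm or}}
\newcommand{\bp}{\noindent{\textbf{Proof.}}\ }
\newcommand{\bpof}[1]{\noindent{\textbf{Proof of #1.}}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Multipath Streaming With I.I.D. Delays:\\ Sharp Asymptotic Limits With And Without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file of $N$ chunks is streamed over $K$ independent links with positive i.i.d.\ delays. Each chunk is requested once, and playback starts after a pre-buffering time. Combes, Sidi and Elayoubi found the order of magnitude of the pre-buffering time needed to avoid starvation. We replace their bounds by matching asymptotics for three classes of policies: static (no feedback), online (causal feedback) and oracle. For light-tailed delays and a target starvation probability $\epsilon\to0$, we find the limit of the optimal pre-buffering time divided by $\log(1/\epsilon)$. This covers every load when $N$ is proportional to $\log(1/\epsilon)$, and longer files in underload. The online result assumes that each delay tail has a decay rate, possibly infinite. Its constant is given by a recursion over the links, and is approached by a threshold policy. At critical load and in overload, for delays of finite nonzero variance, we find the limit of the optimal starvation probability on the $\sqrt N$ scale. As a consequence of the first result, the previously proposed policy can need an arbitrarily large multiple of the pre-buffering time of the best static policy, even on two exponential links.
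\end{abstract}

\section{Introduction}

We study a receiver that downloads the chunks of a file over several links and plays them in order at unit speed. Playback begins after a pre-buffering time $B$. Download times are random, so a chunk may miss its deadline, an event called starvation. The receiver decides which link fetches which chunk. It wants the smallest $B$ that keeps the starvation probability below a target.

This model is due to Combes, Sidi and Elayoubi~\cite{CSE}. Let $R$ be the total data rate of the links, and $f_k$ the share of link $k$. Their ``upper balanced'' policy sends a fraction $f_k$ of the chunks on link $k$ and uses no feedback. Their main results for i.i.d.\ delays (Theorems 1 and 2 of \cite{CSE}) show that this policy is order optimal: it needs $B={\cal O}(1)$ if $R>1$, and $B=(R^{-1}-1)N+{\cal O}(\sqrt N)$ if $R\le1$.

These results leave the optimal performance undetermined. For $R>1$ they give an exponentially decaying upper bound with no matching lower bound. For $R\le1$ the two bounds differ: at $B=(R^{-1}-1)N+b\sqrt N$ with $b$ small, they only place the starvation probability between about $2^{-K}$ and $1$. Moreover the lower bound concerns oracles and the upper bound concerns one static policy. So one cannot tell whether a better static policy exists, or how much feedback would help.

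{\bf Our contribution}: We close these gaps asymptotically, for independent links with positive i.i.d.\ delays.
\begin{itemize}
\item Theorem~\ref{th:rare} treats light tails and a target $\epsilon\to0$, when $N$ is proportional to $\log(1/\epsilon)$ or, if $R>1$, larger. It gives the exact coefficient of $\log(1/\epsilon)$ in the optimal pre-buffering time for static, online and oracle policies. The online case, which requires the tails to have decay rates, is the most delicate. Its constant can lie strictly between the other two, and requesting chunks in order does not attain it in general.
\item Theorem~\ref{th:window} treats $R\le1$ and finite nonzero variances. It gives the limit of the optimal starvation probability at $B=(R^{-1}-1)N+b\sqrt N$, for $b>0$ and for each class.
\item Theorem~\ref{th:finite} is a non-asymptotic bound for static policies, for light tails and $R>1$. It contains Theorem 2(ii) of \cite{CSE} as a special case, and its exponent is the best possible.
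\end{itemize}
For example, for long files on two exponential links of rates $1$ and $1/2$, the coefficient of $\log(1/\epsilon)$ is about $3.43$ for the policy of \cite{CSE}, $2.20$ for the best static policy, $1.63$ for the best online policy and $1.14$ for the oracle.

Section~\ref{sec:related} discusses earlier work, and section~\ref{sec:model} sets up the model. Section~\ref{sec:limits} states the limits, proves the lower bounds and describes the policies. Section~\ref{sec:performance} proves the matching upper bounds. Section~\ref{sec:cases} works out examples, and section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}
\subsection{Starvation analysis}
The closest work is \cite{CSE}, and we know of no later sharpening of its bounds. We reuse its model, its counting bound for oracles and its exponential martingales. Xu et al.~\cite{Xu} compute starvation probabilities for a single buffer. ParandehGheibi et al.~\cite{PMSO} consider Poisson sources with network coding, so that any received packet is useful. For $R>1$ and long files they obtain the initial buffer $\theta^{-1}\log(1/\epsilon)$, where $R(1-e^{-\theta})=\theta$. This is our oracle constant for exponential links. Coding removes the choice of which chunk to request, which is the difficulty in our static and online problems.

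\subsection{Parallel queues}
The inverse cumulant generating functions used below describe large deviations of counting processes~\cite{GW}. Their sum governs the tails of heterogeneous multiserver queues served in order of arrival~\cite{SS,Miyazawa}. It is also classical that such servers act as one pooled server on the diffusion scale~\cite{IW}. Our oracle formulas and Theorem~\ref{th:window}(i) are applications of these known ideas. The main new results are the static and online limits in Theorem~\ref{th:rare} and the static limit in Theorem~\ref{th:window}.

\subsection{Multipath scheduling}
Splitting proportions are tuned to improve a delay decay rate in \cite{Lelarge,FJ}, and a single object is split so as to equalize delay quantiles in \cite{Objects}. Our static policies apply the second idea to all deadlines at once. Sending later data on a slower path is used in multipath TCP schedulers~\cite{YWA,STMS}, and threshold rules for a slow server go back at least to Lin and Kumar~\cite{LK}. Our online policy combines these two ideas. We identify the thresholds, and prove that no online policy does better to first order.

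\section{The model}\label{sec:model}
\subsection{Basic Description}
There are $N$ chunks and $K$ links, and we write $[j]=\{1,\dots,j\}$. A link serves one request at a time, and the $\ell$-th request on link $k$ lasts $X_k(\ell)>0$. As in \cite{CSE}, requests are neither duplicated nor cancelled. Chunk $n$ is \emph{late} if it has not arrived by time $n+B$, and $P^N(\pi,B)$ is the probability that some chunk is late under policy $\pi$. We compare three classes of policies, all of which may randomize.
\begin{itemize}
\item \underline{Static policies} ($\st$): the link $\pi_n$ of chunk $n$ is fixed in advance. Each link fetches its chunks in increasing order without pause. We set $d_k(n)=\#\{n'\le n:\pi_{n'}=k\}$.
\item \underline{Online policies} ($\on$): decisions at time $t$ depend on the requests and arrivals up to time $t$. Links may be left idle, and chunks may be requested in any order.
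\item \underline{Oracle policies} ($\orc$): the assignment is an arbitrary function of all the delays.
\end{itemize}
For a class $c$, define
\[
P^N_c(B)=\inf_{\pi\in c}P^N(\pi,B),\qquad B_c(N,\epsilon)=\inf\{B\ge0:P_c^N(B)\le\epsilon\}.
\]
Let $S_k(d)=\sum_{\ell\le d}X_k(\ell)$ and $D_k(t)=\max\{d\ge0:S_k(d)\le t\}$. Under any policy, link $k$ completes at most $D_k(t)$ requests in $[0,t]$ and starts at most $D_k(t)+1$. So the oracle that makes chunk $n$ arrive at the $n$-th smallest of the times $S_k(d)$, $d\ge1$, is optimal on every sample path. We call it \emph{the oracle}. We get
\begin{equation}\label{eq:oracle}
\PP\Big[\exists n\le N:\sum_kD_k(n+B)<n\Big]=P^N_\orc(B)\le P^N_\on(B)\le P^N_\st(B).
\end{equation}

List the requests of an online policy in order of issue. The time, link and chunk of each request are functions of the random seed and of the delays of the earlier requests. We call any policy with this property \emph{sequential}. Our online lower bound holds for all sequential policies.

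\subsection{Assumptions}
\begin{assumption}[Independent delays]\label{as:iid}
The $X_k(\ell)$ are independent. Their law depends only on $k$, and has mean $\mu_k$ and variance $\sigma_k^2\in(0,\infty)$.
\end{assumption}
\begin{assumption}[Light tails]\label{as:light}
For each $k$, $G_k(a)=\log\EE[e^{aX_k(1)}]$ is finite for some $a>0$.
\end{assumption}
\begin{assumption}[Tail decay rates]\label{as:tail}
The limits $\gamma_k=\lim_{x\to\infty}-x^{-1}\log\PP[X_k(1)>x]$ exist in $(0,\infty]$. Links are numbered so that $\gamma_1\ge\dots\ge\gamma_K$.
\end{assumption}
Assumption~\ref{as:iid} is in force throughout. Assumption~\ref{as:tail} is used only for the online part of Theorem~\ref{th:rare}. It holds for phase-type delays, and for bounded or sub-Gaussian delays with $\gamma_k=\infty$. We write $r_k=1/\mu_k$, $R=\sum_kr_k$ and $f_k=r_k/R$. We denote by $\Psi$ the tail function of the standard normal law, and by $W$ a standard Wiener process.

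\subsection{Safe rates}
Under assumption~\ref{as:light}, for $\eta>0$ and a set $A$ of links, let
\[
\psi_k(\eta)=\max\{a\ge0:G_k(a)\le\eta\},\qquad \psi_A=\sum_{k\in A}\psi_k .
\]
The maximum exists by monotone convergence and because $G_k(a)\ge a\mu_k$. The function $\psi_k$ is concave and nondecreasing, with $\psi_k(\eta)\le r_k\eta$ and slope $r_k$ at $0$. By definition,
\begin{equation}\label{eq:mgf}
\EE\big[e^{\psi_k(\eta)X_k(1)-\eta}\big]\le1 .
\end{equation}
For a concave function $\varphi$ with $0\le\varphi(\eta)\le R\eta$, define
\[
\TT\varphi(w)=\sup_{\eta>0}\frac{(\varphi(\eta)-w)^+}{\eta}\quad(w\ge0),\qquad \TT\varphi(\infty)=0 .
\]
The static and oracle \emph{safe rates} are
\[
H_\st(w)=\sum_{k=1}^K\TT\psi_k(w),\qquad H_\orc(w)=\TT\psi_{[K]}(w).
\]
Under assumption~\ref{as:tail}, set $\varphi_0=0$ and, for $j=1,\dots,K$,
\begin{equation}\label{eq:recursion}
v_j=\TT\varphi_{j-1}(\gamma_j),\qquad \varphi_j(\eta)=\min\{\psi_{[j]}(\eta),\ \gamma_j+\eta v_j\}.
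\end{equation}
The online safe rate is
\[
H_\on(w)=\TT\varphi_{j(w)}(w),\qquad j(w)=\#\{k:\gamma_k>w\}.
\]
Informally, class $c$ can deliver $sH_c(w)$ given chunks by a distant deadline $s$ with failure probability about $e^{-ws}$. A single request on link $k$ misses this deadline with probability about $e^{-\gamma_ks}$, so an online policy can start with only the first $j(w)$ links. As the deadline approaches, link $j$ becomes too risky in turn, and the remaining links can only guarantee the rate $v_j$. This is the origin of the second term in the minimum.

For the upper bounds we also need truncated versions. For $0<\Lambda<\infty$, let $\TT_\Lambda$ be the same supremum over $0<\eta\le\Lambda$. Replacing $\TT$ by $\TT_\Lambda$ everywhere above defines $v_j^\Lambda$, $\varphi_j^\Lambda$ and $H_c^\Lambda$. If $w>0$ and $\TT_\Lambda\varphi(w)>0$, the supremum is attained, since only $\eta\in[w/R,\Lambda]$ matters.

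\begin{lemma}\label{lem:safe}
Statements (a) and (b) hold with or without truncation, restricting to $\eta\le\Lambda$ in the former case.

(a) $\varphi_{j-1}\le\varphi_j$, \ $\TT\varphi_j(\gamma_j)=v_j=H_\on(\gamma_j)$, \ and $0=v_1\le\dots\le v_K$.

(b) Each $H_c$ is continuous and nonincreasing on $[0,\infty)$, with $H_c(0)=R$.

(c) $H_c^\Lambda(w)$ increases to $H_c(w)$ as $\Lambda\to\infty$.
\end{lemma}
\bp
The definition of $v_j$ gives $\varphi_{j-1}(\eta)\le\gamma_j+\eta v_j$, and clearly $\varphi_{j-1}\le\psi_{[j]}$. Hence $\varphi_{j-1}(\eta)\le\varphi_j(\eta)\le\gamma_j+\eta v_j$. So $\TT\varphi_j(\gamma_j)=v_j$, and $v_{j+1}=\TT\varphi_j(\gamma_{j+1})\ge v_j$. In particular $\TT\varphi_{j-1}$ and $\TT\varphi_j$ agree at $\gamma_j$. So the pieces of $H_\on$ agree at their endpoints, and $H_\on(\gamma_j)=v_j$.

Each $\TT\varphi$ is bounded, convex, nonincreasing and lower semicontinuous, hence continuous on $[0,\infty)$. Its value at $0$ is the slope of $\varphi$ at $0$. This gives (b), since $\varphi_K=\psi_{[K]}$ near $0$. Finally, suprema commute with increasing limits. So by induction on $j$, $v_j^\Lambda\uparrow v_j$ and $\varphi_j^\Lambda\uparrow\varphi_j$, and (c) follows.
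\ep

\section{Performance limits and algorithms}\label{sec:limits}
\subsection{Fundamental Limits: rare starvation}
Our first theorem says that one formula gives the optimal pre-buffering time in all three classes. The information available to the policy enters only through the safe rate.

\begin{theorem}\label{th:rare}
Let $c\in\{\st,\on,\orc\}$. Let assumptions~\ref{as:iid} and~\ref{as:light} hold, and also assumption~\ref{as:tail} if $c=\on$. Let $\epsilon\to0$ and $N/\log(1/\epsilon)\to\nu\in(0,\infty]$, where $R>1$ if $\nu=\infty$. Then
\[
\frac{B_c(N,\epsilon)}{\log(1/\epsilon)}\ \longrightarrow\ \beta_c(\nu):=\sup\Big\{\frac{1-H_c(w)}{w}:\ w>0,\ H_c(w)\le\nu w\Big\}.
\]
\end{theorem}
The limit is nonnegative (let $w\to\infty$) and finite (by lemma~\ref{lem:safe}(b)). For long files in underload it simplifies as follows. We write $\beta_c=\beta_c(\infty)$.

\begin{corollary}\label{cor:long}
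Let $R>1$ and let assumptions~\ref{as:iid} and~\ref{as:light} hold. Then
\[
\beta_\st=\inf\Big\{\sum_k\frac1{\eta_k}:\ \eta_k>0,\ \sum_k\frac{\psi_k(\eta_k)}{\eta_k}\ge1\Big\},\qquad
\beta_\orc=\inf\Big\{\frac1\eta:\ \eta>0,\ \sum_k\frac{\psi_k(\eta)}{\eta}\ge1\Big\}.
\]
Hence $\beta_\st\le K\beta_\orc$, with equality for identical links. If assumption~\ref{as:tail} holds with all $\gamma_k$ equal to $\gamma\in(0,\infty]$, then $\beta_\on=\max(\beta_\orc,1/\gamma)$.
\end{corollary}
\bp
The function $p_k(u)=u\psi_k(1/u)$ is concave on $(0,\infty)$, and $\TT\psi_k(w)=\sup_u(p_k(u)-wu)$. Consider minimizing $\sum_ku_k$ subject to $\sum_kp_k(u_k)\ge1$. The Lagrange dual function at multiplier $1/w$ is $(1-H_\st(w))/w$. Since $\sum_kp_k(u)\to R>1$ as $u\to\infty$, Slater's condition holds and there is no duality gap. This gives $\beta_\st$. The same argument with the single function $\psi_{[K]}$ gives $\beta_\orc$.

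Taking equal $\eta_k$ shows that $\beta_\st\le K\beta_\orc$. For identical links this choice is optimal by concavity. If all $\gamma_k$ equal $\gamma$, then all $v_j$ vanish and $H_\on=\TT\min(\psi_{[K]},\gamma)$. Duality then gives $\beta_\on=\inf\{1/\eta:\psi_{[K]}(\eta)\ge\eta,\ \gamma\ge\eta\}$.
\ep

We now prove the lower bound in Theorem~\ref{th:rare}, by slowing the links down with a change of measure. For a set $A$ of links, consider laws $Q_k$, $k\in A$, with finite mean $\tilde\mu_k$ and finite relative entropy $I_k$ with respect to the law of $X_k(1)$. Let ${\cal C}_A$ be the set of pairs $(y,w)$ such that, for some choice of these laws,
\[
y>\sum_{k\in A}\frac1{\tilde\mu_k},\qquad w>\sum_{k\in A}\frac{I_k}{\tilde\mu_k}.
\]
In words, the links of $A$ can be slowed to total rate $y$ at an entropy cost $w$ per unit of time. Note that ${\cal C}_\emptyset=(0,\infty)^2$.

\begin{lemma}\label{lem:convex}
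Let $w>0$.

(a) If $y>\TT\psi_A(w)$, then $(y,w)\in{\cal C}_A$.

(b) If $y>H_\on(w)$ and $j=j(w)$, then $(y,w)=(1-\lambda)(y',w')+\lambda(y'',w'')$, where $0\le\lambda<1$, $(y',w')\in{\cal C}_{[j]}$ and, unless $\lambda=0$, we have $j\ge1$, $y''>v_j$ and $w''>\gamma_j$.
\end{lemma}
\bp
As $Q_k$ varies, the pairs $(\tilde\mu_k,z)$ with $z>I_k$ form a convex set, because relative entropy is convex. Its image under the projective map $(x,z)\mapsto(1/x,z/x)$ is convex. The set ${\cal C}_A$ is the sum of these images and of $(0,\infty)^2$. So it is open, convex, and stable under increasing either coordinate.

Let $a>\psi_k(\eta)$. For large $M$ we have $\EE[e^{aX_k(1)}\indic\{X_k(1)\le M\}]>e^\eta$. The law $Q_k$ with density proportional to $e^{ax}\indic\{x\le M\}$ with respect to the law of $X_k(1)$ then has $I_k<a\tilde\mu_k-\eta$. That is, $(I_k+\eta)/\tilde\mu_k<a$. Summing over $k$ and letting each $a$ decrease to $\psi_k(\eta)$,
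\begin{equation}\label{eq:support}
\inf_{(y',w')\in{\cal C}}(w'+\eta y')\le\varphi(\eta)\quad\text{for all }\eta>0
\end{equation}
holds with ${\cal C}={\cal C}_A$ and $\varphi=\psi_A$. It therefore also holds with $\varphi=\varphi_j$ and ${\cal C}$ the convex hull of ${\cal C}_{[j]}$ and $(v_j,\infty)\times(\gamma_j,\infty)$. The latter set is omitted if $j=0$ or $\gamma_j=\infty$.

In either case, suppose that $y>\TT\varphi(w)$ and $(y,w)\notin{\cal C}$. By separation there are $\xi,\zeta\ge0$, not both zero, with $\xi y'+\zeta w'\ge\xi y+\zeta w$ on ${\cal C}$. If $\xi,\zeta>0$, then \eqref{eq:support} gives $\varphi(\eta)\ge w+\eta y$ at $\eta=\xi/\zeta$. If $\zeta=0$, it gives $\varphi(\eta)\ge\eta y$ for all $\eta$. Both contradict $y>\TT\varphi(w)$. If $\xi=0$, it gives $\varphi(\eta)\ge w$ for all $\eta$, which contradicts $\varphi(\eta)\le R\eta$. So $(y,w)\in{\cal C}$. In (b), $\lambda<1$ because $w<\gamma_j$.
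\ep

Let $q_c(n,s)$ be the infimum, over file sizes and policies of class $c$, of the probability that $n$ given chunks (the \emph{targets}) have not all arrived by time $s$. For $c=\on$ we take the infimum over all sequential policies.

\begin{proposition}\label{prop:converse}
Under the assumptions on the delays in Theorem~\ref{th:rare}, if $w>0$ and $y>H_c(w)$, then $q_c(\lceil ys\rceil,s)\ge e^{-ws-o(s)}$ as $s\to\infty$.
\end{proposition}
\bp
Given $(y',w')\in{\cal C}_A$, let $\QQ$ be the law under which the delays of each link $k\in A$ are i.i.d.\ with law $Q_k$, everything else being unchanged. Let ${\cal L}_k(d)$ be the log-likelihood ratio of the first $d$ delays of link $k$. Almost surely under $\QQ$, $D_k(t)/t\to1/\tilde\mu_k$ and ${\cal L}_k(d)/d\to I_k\ge0$. So there is a constant $u>0$ such that, with $\QQ$-probability at least $1/2$,
\begin{equation}\label{eq:lln}
\sum_{k\in A}\ \max_{0\le d\le D_k(t)+1}{\cal L}_k(d)\le w't+u\quad\forall t\ge0,\qquad
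\sum_{k\in A}(D_k(t)+1)<y't\quad\forall t\ge u .
\end{equation}

\emph{Oracle and static policies.} The index $D_k(s)+1$ is a stopping time for the delays of link $k$. Change measure up to these stopping times, and use lemma~\ref{lem:convex}(a). For $y>\TT\psi_A(w)$ and large $s$ we obtain
\begin{equation}\label{eq:count}
\PP\Big[\sum_{k\in A}D_k(s)<ys\Big]\ge\tfrac12e^{-ws-u}.
\end{equation}
With $A=[K]$ this settles the oracle case. If $y>H_\st(w)$, write $y=\sum_ky_k$ with $y_k>\TT\psi_k(w)$. Any fixed assignment puts at least $y_ks$ targets on some link $k$. Then \eqref{eq:count} with $A=\{k\}$ applies. Averaging over the seed covers randomized assignments.

\emph{Sequential policies.} We use induction on $j=j(w)$. Take the decomposition of lemma~\ref{lem:convex}(b), the law $\QQ$ associated with $(y',w')\in{\cal C}_{[j]}$, and $t_1=(1-\lambda)s\ge u$. Stop the policy just before its first request for a target on a link $k>j$, if this happens in $[0,t_1]$. Otherwise stop it after all requests issued in $[0,t_1]$. Call $\tau$ the time of that request in the first case, and set $\tau=t_1$ in the second.

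Since the policy is sequential, the number of requests issued before stopping is a stopping time for the list of their delays. Let ${\cal F}$ be the corresponding $\sigma$-field, including the seed, and let ${\cal L}$ be the log-likelihood ratio on ${\cal F}$. Both $\tau$ and the next request are ${\cal F}$-measurable. Under $\PP$, given ${\cal F}$, the unused delays are independent with their original laws.

Let ${\cal E}\in{\cal F}$ be the event that ${\cal L}\le w'\tau+u$ and that fewer than $y't_1$ requests were issued on links $1,\dots,j$ before stopping. By \eqref{eq:lln}, $\QQ[{\cal E}]\ge1/2$. We claim that on ${\cal E}$, uniformly over policies,
\begin{equation}\label{eq:claim}
\PP[\text{some target has not arrived by time }s\mid{\cal F}]\ge e^{-(ws-w'\tau)-o(s)}.
\end{equation}

In the first case a target is requested at time $\tau$ on a link $k>j$, and $\gamma_k\le\gamma_{j+1}\le w$. By assumption~\ref{as:tail}, it arrives after $s$ with probability at least $e^{-\gamma_{j+1}(s-\tau)-o(s)}$, uniformly in $\tau\in[0,s]$. It remains to check that $\gamma_{j+1}(s-\tau)\le ws-w'\tau$. Both sides are affine in $\tau$, and the inequality holds at $\tau=0$. At $\tau=t_1$ it reads $\lambda\gamma_{j+1}s\le\lambda w''s$, which also holds.

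In the second case more than $ys-y't_1=\lambda y''s$ targets are unrequested at time $t_1$. If $\lambda=0$, failure is certain. This includes $j=0$ and starts the induction. If $\lambda>0$, then given ${\cal F}$ the rest of the policy is a sequential policy with time $\lambda s$ left, in which links still busy at $t_1$ are regarded as idle. We have $\gamma_j<\infty$, $j(\gamma_j)<j$ and $y''>v_j=H_\on(\gamma_j)$. By induction, failure has probability at least $e^{-\gamma_j\lambda s-o(s)}$. Since $\gamma_j\lambda s\le\lambda w''s=ws-w't_1$, this proves \eqref{eq:claim}.

Changing measure on ${\cal F}$, the failure probability is at least
\[
\EE_\QQ\big[\indic_{\cal E}\,e^{-{\cal L}}\,e^{-(ws-w'\tau)-o(s)}\big]\ge\tfrac12e^{-ws-u-o(s)} .
\]
\ep

\bpof{the lower bound in Theorem~\ref{th:rare}}
Let $L=\log(1/\epsilon)$. There is nothing to prove if $\beta_c(\nu)=0$, so let $0<b<\beta_c(\nu)$. Choose $w$ with $H_c(w)\le\nu w$ and $(1-H_c(w))/w>b$. Choose $t<1/w$ close to $1/w$, and then $y>H_c(w)$ close to $H_c(w)$, so that $yt<\nu$ and $(1-y)t>b$. Put $s=tL$ and $n=\lceil ys\rceil$.

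For large $L$ we have $n\le N$ and $n+bL\le s$. If $B\le bL$, avoiding starvation therefore requires chunks $1,\dots,n$ to arrive by time $s$. Proposition~\ref{prop:converse} gives $P_c^N(B)\ge e^{-wtL-o(L)}$, which exceeds $\epsilon$ for large $L$ because $wt<1$. Hence $B_c(N,\epsilon)\ge bL$.
\ep

\subsection{Fundamental Limits: critical load and overload}
Our second theorem concerns the scale of Theorems 1(ii) and 2(iii) of \cite{CSE}. On this scale causal feedback is as good as an oracle, whereas a static policy must divide its safety margin among the links in advance. Let $\alpha_k=\sigma_kf_k^{3/2}$. Let ${\cal I}=[0,1]$ if $R=1$, and ${\cal I}=\{1\}$ if $R<1$. Define
\[
V(b)=\sup\Big\{\prod_{k=1}^K\PP[W\le g_k\text{ on }{\cal I}]:\ g_k:{\cal I}\to\RR\text{ continuous},\ \sum_k\alpha_kg_k\equiv b\Big\}.
\]
For $R<1$ this is the maximum of $\prod_k(1-\Psi(z_k))$ subject to $\sum_k\alpha_kz_k=b$.

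\begin{theorem}\label{th:window}
Let assumption~\ref{as:iid} hold. Let $R\le1$, $b>0$ and $B=(R^{-1}-1)N+b\sqrt N$. As $N\to\infty$:

(i) $P^N_\on(B)$ and $P^N_\orc(B)$ both converge to $\Psi(b/\|\alpha\|_2)$ if $R<1$, and to $2\Psi(b/\|\alpha\|_2)$ if $R=1$.

(ii) $P_\st^N(B)$ converges to $1-V(b)$.
\end{theorem}

We use two classical facts. First, Gaussian measures are log-concave~\cite{Borell}, so $g\mapsto\PP[W\le g\text{ on }{\cal I}]$ is log-concave. Hence $V$ is log-concave. It is positive on $(0,\infty)$, and so continuous there. Second, define $Z_k^N$ by
\[
D_k(t)=r_kt-R\alpha_k\sqrt N\,Z_k^N(Rt/N).
\]
By the functional central limit theorem for renewal processes \cite[Theorem 14.6]{Billingsley}, $(Z_k^N)_k$ converges in law, uniformly on $[0,2]$, to independent standard Wiener processes $(W_k)_k$. The normalization comes from $\sigma_k^2r_k^3N/R=R^2\alpha_k^2N$.

\medskip
\bpof{the lower bounds in Theorem~\ref{th:window}}
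Put $\tau_n=R(n+B)/N$ and $\Delta_n=(R^{-1}-1)(N-n)/\sqrt N$. Then
\begin{equation}\label{eq:slack}
R(n+B)-n=R\sqrt N\,(b+\Delta_n).
\end{equation}
If $R=1$, then $\Delta_n=0$ and the $\tau_n$ become dense in $[0,1]$. If $R<1$, then $\Delta_n\to\infty$ uniformly for $n\le N-N^{3/4}$, while $\tau_n\to1$ uniformly for the other $n$, and $\Delta_n\ge\Delta_N=0$. So for continuous $g$ on $[0,2]$ and $a>0$,
\begin{equation}\label{eq:max}
\max_{n\le N}\big[Z_k^N(\tau_n)-g(\tau_n)-a\Delta_n\big]\ \to\ \max_{\cal I}\,(W_k-g)\quad\text{in law}.
\end{equation}
The same holds for linear combinations of the $Z_k^N$.

(i) By \eqref{eq:oracle} and \eqref{eq:slack}, the oracle starves exactly when $\max_n[\sum_k\alpha_kZ_k^N(\tau_n)-\Delta_n]>b$. The probability of this event tends to $\PP[\|\alpha\|_2\max_{\cal I}W>b]$. This is the stated value, by the reflection principle when $R=1$. We have proved the oracle limit and the online lower bound.

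(ii) Fix an integer $M\ge1$, with $M=1$ if $R<1$, and let $n_i=\lceil iN/M\rceil$ for $i\in[M]$. For a fixed assignment set
\[
g_{k,i}=\frac{r_k(n_i+B)-d_k(n_i)}{R\alpha_k\sqrt N}.
\]
Since $\Delta_{n_i}=0$, \eqref{eq:slack} gives $\sum_k\alpha_kg_{k,i}=b$. Avoiding starvation requires $D_k(n_i+B)\ge d_k(n_i)$, that is $Z_k^N(\tau_{n_i})\le g_{k,i}$, for all $k,i$. Distribution functions that converge to a continuous one converge uniformly. So, uniformly over assignments,
\[
1-P^N(\pi,B)\le\prod_k\PP\big[W(i/M)\le g_{k,i}\ \forall i\in[M]\big]+o(1).
\]
If $R<1$, the product is at most $V(b)$. If $R=1$, let $g_k$ interpolate the points $(i/M,g_{k,i})$ linearly and be constant on $[0,1/M]$. Then $\sum_k\alpha_kg_k\equiv b$. Let $\omega_M$ be the largest oscillation of $W$ on the intervals $[(i-1)/M,i/M]$. The $k$-th event above implies $W\le g_k+\omega_M$ on $[0,1]$. So for any $\delta>0$ the product is at most $V(b+\delta\|\alpha\|_1)+K\PP[\omega_M>\delta]$. Letting $N\to\infty$, then $M\to\infty$, then $\delta\to0$ gives $\liminf P^N_\st(B)\ge1-V(b)$.
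\ep

\subsection{Efficient Algorithms}
\emph{Capped policies.} Our static policies generalize the upper balanced policies of \cite{CSE}. The quantities $f_k(n+K-1)$ used there are replaced by arbitrary real numbers $e_k(n)$, called caps.

\begin{proposition}\label{prop:caps}
Suppose that $\sum_ke_k(n)\ge n+K-1$ for all $n\le N$. Choose recursively $\pi_n\in\arg\max_k\,[e_k(n)-d_k(n-1)]$. Then $d_k(n)\le e_k(n)$ whenever $\pi_n=k$.
\end{proposition}
\bp
The $K$ numbers $e_k(n)-d_k(n-1)$ sum to at least $K$, so the largest is at least $1$.
\ep

\emph{Threshold policies.} Fix thresholds $0=v_1\le\dots\le v_K$. Let $m_n(t)$ be the number of chunks among $1,\dots,n$ that are still unrequested at time $t$. Call the index $n$ \emph{urgent for link $k$} if
\[
m_n(t)\ge\max\{1,\ v_k\,(n+B-t)\}.
\]
Whenever link $k$ is free, it requests the smallest index that is urgent for it. If there is none, it waits. Simultaneous decisions are taken one at a time. The smallest urgent index $n$ is an unrequested chunk, since otherwise $m_{n-1}(t)=m_n(t)$ and $n-1$ would be urgent too.

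Thus link $k$ skips the chunks that the more reliable links can safely deliver, and works further ahead in the file. We use the thresholds $v_k^\Lambda$ with $\Lambda$ large. For fixed $\Lambda$ they depend only on the delay laws. When all thresholds are zero we get the \emph{greedy policy}, in which a free link takes the first unrequested chunk.

\section{Performance evaluation}\label{sec:performance}
\subsection{Performance for rare starvation}
We begin with a bound that holds for all $N$. Its caps are affine in $n$, so each link has both its own frequency and its own offset.

\begin{theorem}\label{th:finite}
Let $R>1$ and let assumptions~\ref{as:iid} and~\ref{as:light} hold. Let $\eta_k,L_k>0$ with $\sum_k\psi_k(\eta_k)/\eta_k\ge1$, and let $B=K-1+\sum_kL_k/\eta_k$. The capped policy with $e_k(n)=(\psi_k(\eta_k)(n+B)-L_k)/\eta_k$ satisfies, for all $N$,
\[
P^N(\pi,B)\le1-\prod_{k=1}^K(1-e^{-L_k}).
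\]
Consequently $P_\st^N(B)\le Ke^{-(B-K+1)/\beta_\st}$ for all $N$ and all $B>K-1$, the bound being $0$ if $\beta_\st=0$.
\end{theorem}
\bp
The caps sum to at least $n+B-\sum_kL_k/\eta_k=n+K-1$. If chunk $n$ is the $d$-th request on link $k$ and is late, then proposition~\ref{prop:caps} gives
\[
\psi_k(\eta_k)S_k(d)>\psi_k(\eta_k)(n+B)\ge\eta_kd+L_k .
\]
By \eqref{eq:mgf}, $\exp(\psi_k(\eta_k)S_k(d)-\eta_kd)$ is a nonnegative supermartingale started at $1$. The probability that it ever exceeds $e^{L_k}$ is at most $e^{-L_k}$. Independence of the links gives the first claim. For the second, take equal $L_k$ and use the formula for $\beta_\st$ in corollary~\ref{cor:long}.
\ep

Let $a_k^\star>0$ solve $G_k(a)=a/f_k$. The choice $\eta_k=a_k^\star/f_k$, $L_k=a_k^\star b$ gives the caps $f_k(n+K-1)$ and the bound of Theorem 2(ii) of \cite{CSE}. By the lower bound in Theorem~\ref{th:rare}, the exponent $1/\beta_\st$ cannot be improved.

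Next we bound the probability that one given chunk is late under the two other policies.

\begin{proposition}\label{prop:chunk}
Let assumptions~\ref{as:iid} and~\ref{as:light} hold, and fix $\Lambda<\infty$ and $\delta>0$. Consider the oracle ($c=\orc$), or, under assumption~\ref{as:tail}, the threshold policy with thresholds $v_k^\Lambda$ ($c=\on$). There is a constant $C$, independent of $N,B,n,w$, with the following property. If $T=n+B$, $w>0$ and $n\le TH_c^\Lambda(w)$, then chunk $n$ is late with probability at most $Ce^{-(w-\delta)T}$.
\end{proposition}
\bp
For the oracle, choose $\eta\le\Lambda$ with $\psi_{[K]}(\eta)T-\eta n\ge wT$. If chunk $n$ is late, then $(D_k(T))_k$ equals one of at most $n^K$ vectors $(d_k)_k$ with sum less than $n$. For each of them, \eqref{eq:mgf} and Markov's inequality give
\[
\PP[S_k(d_k+1)>T\ \forall k]\le e^{\eta(n+K)-\psi_{[K]}(\eta)T}\le e^{K\Lambda-wT}.
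\]
Since $n\le T$, the claim follows. We turn to the threshold policy, and write $v_j,\varphi_j$ for $v_j^\Lambda,\varphi_j^\Lambda$.

\emph{Step 1: phases.} Call $(s,m)=(T-t,m_n(t))$ the state. We follow it until just before chunk $n$ is requested, or until time $T$ if that comes first. Call this instant the end. Up to the end we have $m\ge1$.

The \emph{level} $J$ is the largest $j$ such that $m\ge v_js$ has held in every state so far. It is at least $1$ and never increases. It can drop only at a request, because $s$ decreases with time. So there are at most $K$ phases, with levels $J_0>J_1>\cdots$. A request that lowers the level belongs to the phase that it ends.

Call the links $k\le J$ \emph{active}. The index $n$ is urgent for every active link. So each link works without pause from time $0$ for as long as it is active, and before the end it requests only chunks smaller than $n$ while active.

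\emph{Step 2: a potential.} A \emph{line of order $j$} is a function $F(s,m)=\varphi_j(\eta)s-\eta m$ with $0<\eta\le\Lambda$. Lines have two properties.
\begin{itemize}
\item[(A)] If $F$ has order $j\le k$ and $m\ge v_ks$, then $F(s,m)\le\gamma_ks$. Indeed $\varphi_j(\eta)\le\varphi_k(\eta)\le\gamma_k+\eta v_k$.
\item[(B)] If $z>0$ and $1\le m\le s\,\TT_\Lambda\varphi_j(z)$, then some line of order $j$, depending only on $j$ and $z$, has $F(s,m)\ge zs$. Indeed we can take $\eta$ to attain the supremum.
\end{itemize}
We attach to phase $i$ a line $F_i$ of order $J_i$, with parameter $\eta_i$. First, $n\le T\,\TT_\Lambda\varphi_{J_0}(w)$. If $J_0\ge j(w)$, this follows from the hypothesis and lemma~\ref{lem:safe}(a). If $J_0<j(w)$, it follows from $n<Tv_{J_0+1}=T\,\TT_\Lambda\varphi_{J_0}(\gamma_{J_0+1})$ and $\gamma_{J_0+1}>w$. So by (B) we can choose $F_0$ with $F_0(T,n)\ge wT$.

Phase $i\ge1$ begins when a request takes the state from $(s,m+1)$ to $(s,m)$, where $m+1\ge v_{J_{i-1}}s$ and $1\le m<v_{J_i+1}s$. In particular $\gamma_{J_i+1}$ is finite. Choose $F_i$ by (B) with $z=\gamma_{J_i+1}$. Using (A),
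\[
F_i(s,m)\ge\gamma_{J_i+1}s\ge\gamma_{J_{i-1}}s\ge F_{i-1}(s,m+1).
\]
The \emph{potential} is the current line evaluated at the current state. It starts at $wT$ or more. During phase $i$ it decreases with time at a rate at most $\sum_{k\le J_i}\psi_k(\eta_i)$. Each request for a chunk smaller than $n$ raises it by $\eta_i$, except a request that ends a phase, which does not lower it. Let $Y$ be its value at the end.

\emph{Step 3: the potential controls lateness.} Suppose that chunk $n$ is requested on link $k$ in state $(s,m)$, at level $J$. Then $m\ge v_ks$ and $m\ge v_Js$. So (A) gives $Y\le\gamma_{\max(k,J)}s\le\gamma_ks$. Also $Y\le R\Lambda s$. Condition on the delays of the earlier requests. By assumption~\ref{as:tail}, the chunk is late with probability
\[
\PP[X_k(1)>s]\le C_1e^{-(\min(\gamma_k,R\Lambda)-\delta/2)s}\le C_1e^{\delta T/2-Y},
\]
for a constant $C_1\ge1$. If instead time $T$ comes first, then $s=0$ and $Y\le0$, so the last expression is at least $1$. Hence
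\begin{equation}\label{eq:late}
\PP[\text{chunk $n$ is late}]\le C_1e^{\delta T/2}\,\EE[e^{-Y}].
\end{equation}

\emph{Step 4: a supermartingale.} Consider the requests issued before the end by links that are active at the time. There are fewer than $n$ of them. Call such a request \emph{exceptional} if it is the last one of its link in its phase, and \emph{ordinary} otherwise. At most $K^2$ are exceptional.

An ordinary request is served entirely within the phase in which it was issued. An exceptional one may overlap later phases, but $\psi_k(\eta_i)\le\psi_k(\Lambda)$ in all of them. By step 1, the service intervals of these requests cover the period during which each link is active. Write $k$, $i$ and $X$ for the link, phase and delay of a request. Step 2 then gives
\begin{equation}\label{eq:drop}
wT-Y\le\sum_{\rm ordinary}\big(\psi_k(\eta_i)X-\eta_i\big)+\sum_{\rm exceptional}\psi_k(\Lambda)X .
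\end{equation}
Whether a request is exceptional is not known when it is issued. We therefore give each of these requests the mixed weight
\[
U=(1-\rho)\,e^{\psi_k(\eta_i)X-\eta_i}+\rho\,e^{\psi_k(\Lambda)X-\Lambda},\qquad\rho=\frac1{n+1},
\]
and give all other requests weight $1$. The link and phase of a request, and whether it is among those considered, are determined by the delays of the earlier requests. So by \eqref{eq:mgf} the running product of the weights is a supermartingale, and $\EE[\prod U]\le1$.

Keep the first term of $U$ for ordinary requests, and the second for exceptional ones. By \eqref{eq:drop},
\[
\prod U\ge(1-\rho)^n(\rho e^{-\Lambda})^{K^2}e^{wT-Y}.
\]
Since $(1-\rho)^n\ge1/e$, we get $\EE[e^{-Y}]\le e\,((n+1)e^\Lambda)^{K^2}e^{-wT}$. Together with \eqref{eq:late} and $n\le T$, this proves the claim.
\ep

\bpof{the upper bound in Theorem~\ref{th:rare}}
Let $b>\beta_c(\nu)$, $L=\log(1/\epsilon)$ and $B=bL$. For every $x\in[0,\nu]$,
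\[
\frac{x}{x+b}<H_c\Big(\frac1{x+b}\Big).
\]
For $x=\infty$ this reads $1<R$. If it failed for a finite $x$, then $w=1/(x+b)$ would satisfy $H_c(w)\le xw\le\nu w$ and $(1-H_c(w))/w\ge b$, contradicting the choice of $b$.

For $\Lambda<\infty$ put $\kappa=1/\Lambda$, and consider the set of $x\in[0,\infty]$ such that
\[
\frac{x}{x+b}+\kappa<H_c^\Lambda\Big(\frac1{x+b}+\kappa\Big).
\]
By lemma~\ref{lem:safe}, these sets are open, increase with $\Lambda$ and cover the compact set $[0,\nu]$. Fix $\Lambda$ such that one of them contains $[0,\nu]$. For large $L$ it also contains $n/L$ for every $n\le N$, and $\kappa B\ge K$. So with $T=n+B$ and $w_n=L/T+\kappa$,
\begin{equation}\label{eq:room}
n+K\le TH_c^\Lambda(w_n)\qquad\text{for all }n\le N .
\end{equation}
If $c$ is $\on$ or $\orc$, proposition~\ref{prop:chunk} with $\delta=\kappa/2$ shows that chunk $n$ is late with probability at most $Ce^{-L-\kappa T/2}$.

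If $c=\st$, use the caps $e_k(n)=T\,\TT_\Lambda\psi_k(w_n)$, which satisfy the hypothesis of proposition~\ref{prop:caps} by \eqref{eq:room}. If chunk $n$ is the $d$-th request on link $k$, then $1\le d\le e_k(n)$. So $\psi_k(\eta)T-\eta d\ge w_nT$ for some $\eta$. By \eqref{eq:mgf}, $\PP[S_k(d)>T]\le e^{-w_nT}=e^{-L-\kappa T}$.

In all three cases, summing over $n$ gives $P_c^N(bL)\le C'e^{-L-\kappa bL/2}$ for a constant $C'$. This is at most $\epsilon$ for large $L$.
\ep

\subsection{Performance at critical load and in overload}
On the $\sqrt N$ scale a single delay is negligible, so the greedy policy suffices in the online class. In the static class we use caps that follow the curves $g_k$.

\medskip
\bpof{the upper bounds in Theorem~\ref{th:window}}
(i) The greedy policy requests the chunks in order, and keeps all links busy until none is left. So it requests chunk $n$ no later than the $n$-th smallest of the times $S_k(d)$, which is when the oracle receives it. Each chunk therefore arrives at most $\max_{k,\ell\le N}X_k(\ell)$ later than under the oracle. Since variances are finite, $N\PP[X_k(1)>\delta\sqrt N]\to0$ for every $\delta\in(0,b)$. Hence $P_\on^N(B)\le P_\orc^N(B-\delta\sqrt N)+o(1)$. We conclude by letting $\delta\to0$ in the oracle limit.

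(ii) Let $0<b'<b$, and let $g_k$ be continuous on ${\cal I}$ with $\sum_k\alpha_kg_k\equiv b'$. Extend each $g_k$ to $[0,2]$ by the value $g_k(1)$. Take $0<\delta<(b-b')/\|\alpha\|_1$ and the caps
\[
e_k(n)=r_k(n+B)-R\alpha_k\sqrt N\Big(g_k(\tau_n)+\delta+\frac{\Delta_n}{\|\alpha\|_1}\Big).
\]
By \eqref{eq:slack} they sum to $n+R\sqrt N(b-b'-\delta\|\alpha\|_1)$, which exceeds $n+K-1$ for large $N$. By proposition~\ref{prop:caps}, there is no starvation if $D_k(n+B)\ge e_k(n)$ for all $k,n$. This condition reads $Z_k^N(\tau_n)-g_k(\tau_n)-\Delta_n/\|\alpha\|_1\le\delta$. So \eqref{eq:max} and independence give
\[
\liminf_{N\to\infty}\,(1-P_\st^N(B))\ge\prod_k\PP\big[\max_{\cal I}(W-g_k)<\delta\big]\ge\prod_k\PP[W\le g_k\text{ on }{\cal I}].
\]
Take the supremum over $(g_k)$, and let $b'\uparrow b$ using the continuity of $V$.
\ep

\section{Case Studies}\label{sec:cases}
\subsection{Exponential links in underload}
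Let $X_k(1)$ be exponential with rate $r_k$, let $R>1$, and take $\nu=\infty$. Then $\psi_k(\eta)=r_k(1-e^{-\eta})$ and $\gamma_k=r_k$. Corollary~\ref{cor:long} gives $\beta_\orc=1/\theta$, where $\theta>0$ solves $R(1-e^{-\theta})=\theta$.

Here $a_k^\star=f_k\theta$, so the bound of \cite{CSE} gives upper balanced policies the coefficient $\beta_\orc/\min_kf_k$. This is their true coefficient. Indeed they have $d_k(n)\ge f_kn-K+1$. So by \eqref{eq:count}, the proof of the lower bound in Theorem~\ref{th:rare} applies to them with $\TT\psi_k/f_k$ in place of $H_c$, for any $k$. The duality in corollary~\ref{cor:long} evaluates the resulting bound as $1/(f_k\theta)$.

Since $\beta_\st\le K\beta_\orc$, upper balanced policies lose a factor of at least $1/(K\min_kf_k)$ against the best static policy. This factor is unbounded already for $K=2$.

For $0<w<r_k$, $\TT\psi_k(w)$ is the root $y\in(0,r_k)$ of $r_k-y+y\log(y/r_k)=w$. With $r_1=1$ and $r_2=1/2$ this gives the threshold $v_2\approx0.187$. The supremum defining $\beta_\on$ is attained at $w=\gamma_2$, so $\beta_\on=2(1-v_2)$. Evaluating the formulas gives the following coefficients of $\log(1/\epsilon)$.
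\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Upper balanced \cite{CSE} & Best static & Best online & Oracle\\
\hline
3.43 & 2.20 & 1.63 & 1.14\\
\hline
\end{tabular}
\end{center}
The greedy policy puts one of the first two chunks on link $2$. So its coefficient is at least $1/r_2=2$, and it is not optimal.

For $K\ge2$ identical exponential links, corollary~\ref{cor:long} gives $\beta_\st=K/\theta$ and $\beta_\on=\max(1/\theta,K/R)$. So causal feedback matches the oracle exactly when $R\le K\log\frac K{K-1}$.

\subsection{Identical links at critical load and in overload}
If all links have the same law, with variance $\sigma^2$, log-concavity shows that equal constant $g_k$ attain $V(b)$. With $z=b\sqrt K/\sigma$, the limiting starvation probabilities are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Lower bound of \cite{CSE} & Oracle and best online & Best static\\
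\hline
$R<1$ & $\Psi(z)^K$ & $\Psi(z\sqrt K)$ & $1-(1-\Psi(z))^K$\\
$R=1$ & $\Psi(z)^K$ & $2\Psi(z\sqrt K)$ & $1-(1-2\Psi(z))^K$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}
For independent links with positive i.i.d.\ delays, we have replaced the order-optimal bounds of \cite{CSE} by matching asymptotics for static, online and oracle policies, in the regimes of Theorems~\ref{th:rare} and~\ref{th:window}. Capped policies approach the static limits, and threshold policies approach the online limits. For light tails and long files in underload, feedback reduces the leading coefficient of the pre-buffering time by a factor of at most $K$. We have not treated the Markovian delays of \cite{CSE}, lower order terms in Theorem~\ref{th:rare}, or policies that duplicate or cancel requests.

\end{document}
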